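# Robust Black–Scholes investment under transaction costs: which model does the investor follow in the long run?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chau and Rásonyi describe uncertainty by a family of price processes on one probability space, in all of which the investor holds the same number of shares. We compute the long-horizon growth rate of the value of their robust Black–Scholes problem, for positive drifts and every constant relative risk aversion. The transaction cost is arbitrary, except that we impose an explicit upper bound on it when the volatility is uncertain and the worst model has a large ratio of drift to variance. For logarithmic utility, if no model calls for leverage, the rate is attained by trading for the *best* model in the family.

## 1 Introduction

Chau and Rásonyi [3] proved that worst-case expected utility has a maximizer when uncertainty is given by price processes $S^\theta$, $\theta\in\Theta$, on a fixed filtered space and trading is costly. Their first example consists of Black–Scholes prices with parameters in a rectangle $[\underline\mu,\overline\mu]\times[\underline\sigma,\overline\sigma]$. We ask which of these models the robust investor should trade on.

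For frictionless problems with a family of priors, such as [1], [12] and [13], the investor acts as if a least favourable model were true. This suggests the corner $\underline\theta=(\underline\mu,\overline\sigma)$. In the setting of [3], existence has been extended to prices with jumps in [5], and a superhedging theorem is proved in [2]. We know of no earlier computation of the robust value in the Black–Scholes example.

The expected answer turns out to be wrong. Take logarithmic utility and $\underline\mu>0$, and impose the cost condition of Assumption 2.2, which is void if $\underline\mu\le\overline\sigma^2$ or $\underline\sigma=\overline\sigma$. Write the optimal growth rate of the single model $\theta$ as $\nu(\theta)+h(\theta)$, where $\nu$ is the growth rate of the price and $h$ that of the number of shares. We prove that the robust rate is

$$\Big(\min_\Theta\nu+\min_\Theta h\Big)^+,\qquad\text{rather than}\qquad \min_\Theta(\nu+h).$$

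It is attained as follows.

| Merton proportions $\mu/\sigma^2$ on $\Theta$ | Strategy, up to a cash reserve |
|---|---|
| all below 1 | growth-optimal for the best model $\overline\theta=(\overline\mu,\underline\sigma)$ |
| one of them equals 1 | buy and hold |
| all above 1 | growth-optimal for the worst model $\underline\theta$ |

The two displayed quantities agree only if $\underline\mu\ge\overline\sigma^2$ or $\Theta$ is a point. Theorem 4.1 gives the rate for all power utilities under the corresponding cost condition.

The proofs rest on three ideas. First, solvency in one model limits the number of shares sold, and hence wealth in every other model. This sharpens the bound on trading volume that gives compactness in [3]. Second, a pathwise comparison shows that the rebalancing strategy of one suitably chosen model is solvent in all models at once. Third, when risk aversion exceeds one, the cash reserve affects the rate, and it is handled by a change of measure from downside large deviations, as in [9].

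The single-model ingredients are not new. No-trade bands for long horizons go back to [14] and [6]. The symmetric band, shadow price and auxiliary measure used below are adapted from [8] and [7]. Integral conditions for the width of a band appear, for consumption problems, in [4] and [10]. We prove the versions we need, since they involve two models and costs of any size.

Section 2 sets up the problem and proves the solvency comparison. Sections 3 and 4 treat logarithmic and power utilities. Section 5 discusses other parametrizations, and Section 6 contains the computations concerning the band.

## 2 The market model

Let $W$ be a Brownian motion on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},P)$ satisfying the usual conditions. Let $\Theta=[\underline\mu,\overline\mu]\times[\underline\sigma,\overline\sigma]$, where $\underline\mu,\underline\sigma>0$. For $\theta=(\mu,\sigma)$ put

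$$\nu(\theta)=\mu-\frac{\sigma^2}2,\qquad \kappa(\theta)=\frac\mu\sigma-\sigma,\qquad S^\theta_t=e^{\nu(\theta)t+\sigma W_t}.$$

Both $\kappa$ and $\nu/\sigma$ are largest at $\overline\theta=(\overline\mu,\underline\sigma)$ and smallest at $\underline\theta=(\underline\mu,\overline\sigma)$.

Fix a cost $\lambda\in(0,1)$ and an initial capital $x>0$, and write $\Lambda=-\log(1-\lambda)$. A strategy $H=(H^\uparrow,H^\downarrow)$ is a pair of adapted, nondecreasing, right-continuous processes vanishing at $0-$. Its position is $\varphi=H^\uparrow-H^\downarrow$. In the model $\theta$, its cash account and liquidation value are

$$C_t=x-\int_{[0,t]}S^\theta dH^\uparrow+(1-\lambda)\int_{[0,t]}S^\theta dH^\downarrow,\qquad X_t(\theta,H)=C_t+(1-\lambda)\varphi_t^+S^\theta_t-\varphi_t^-S^\theta_t .$$

**Definition 2.1.** As in [3], $\mathcal A_T(x)$ consists of the strategies with $\varphi_T=0$ and $X_t(\theta,H)\ge0$ a.s. for all $t\le T$ and $\theta\in\Theta$. We keep them constant after $T$.

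For $p<1$, $p\ne0$, let $\mathcal U_p(X)=p^{-1}\log EX^p$, and let $\mathcal U_0(X)=E\log X$. This is the logarithm of the certainty equivalent for relative risk aversion $1-p$. The problem of [3] is equivalent to

$$u_T=\sup_{H\in\mathcal A_T(x)}\ \inf_{\theta\in\Theta}\ \mathcal U_p\big(X_T(\theta,H)\big).$$

The next condition is needed only for lower bounds.

**Assumption 2.2.** Put $\Pi=\underline\mu/((1-p^+)\overline\sigma^2)$. Either $\underline\sigma=\overline\sigma$, or
$$\Pi^2(\Pi-1)\Lambda\le2(\underline\sigma/\overline\sigma)^{3/2}.$$

**Remark 2.3.** The assumption holds for every $\lambda$ if $\Pi\le1$, and for all small $\lambda$ otherwise. For example, if $p\le0$, $\underline\mu=0.08$ and $[\underline\sigma,\overline\sigma]=[0.12,0.16]$, it allows all costs up to $6\%$.

We now describe the candidate strategies. For $\pi,\gamma>0$ and $\delta\ge 0$, set

$$a=\pi-\delta,\quad b=\pi+\delta,\quad G(z)=z(1-z),\quad \Phi(z)=\gamma\big(\delta^2-(z-\pi)^2\big),\quad N=G-\Phi .$$

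Let $\varepsilon\in(0,1)$ and $\pi\neq1$. By Lemma 6.1 there is a unique $\delta=\delta(\pi,\gamma,\varepsilon)$ such that $GN>0$ on $[a,b]$ and

$$\int_a^b\Big(\frac1N-\frac1G\Big)dz=\int_a^b\frac{\Phi}{GN}\,dz=-\log(1-\varepsilon).\tag{1}$$

In particular, $[a,b]$ lies in $(0,1)$ or in $(1,\infty)$. For $\pi\in\{0,1\}$ we put $\delta=0$.

**Definition 2.4.** Let $\theta=(\mu,\sigma)\in\Theta$, $q<1$ and $\gamma=1-q$. A *pilot model* for $(\theta,q)$ is a minimizer $\theta_*=(\mu_*,\sigma_*)$ of $|\kappa(\cdot)+q\sigma|$ over $\Theta$. Set

$$\pi=1+\frac{\kappa(\theta_*)+q\sigma}{\gamma\sigma_*}.$$

If $\pi\ge0$, set

$$h^\varepsilon=\frac{\gamma\sigma_*^2}{2}\Big((\pi-1)^2-\delta(\pi,\gamma,\varepsilon)^2\Big),\qquad \rho^\varepsilon_q(\theta)=\mu-\frac{\gamma\sigma^2}2+h^\varepsilon .$$

The superscript is omitted when $\varepsilon=\lambda$.

Thus $\theta_*=\overline\theta$ if $\pi<1$, and $\theta_*=\underline\theta$ if $\pi>1$. If $\pi=1$, then $h^\varepsilon=0$ and the choice of pilot is immaterial.

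When $\pi<1$ we have $\pi=(\overline\mu+q\underline\sigma(\sigma-\underline\sigma))/(\gamma\underline\sigma^2)$. Hence $\pi>0$ exactly when

$$q>q_0:=-\frac{\overline\mu}{\underline\sigma(\sigma-\underline\sigma)}\in[-\infty,0).$$

The pilot is locally constant in $q$ where $\pi\ne1$, and $\kappa(\theta_*)+q\sigma$ is continuous in $q$. By Lemma 6.1, $\pi$ and $\rho_q^\varepsilon(\theta)$ are therefore continuous in $(q,\varepsilon)$ for $q_0\le q<1$. If $q_0$ is finite, then

$$\rho^\varepsilon_{q_0}(\theta)=\mu-\tfrac12(1-q_0)(\sigma^2-\underline\sigma^2)<\mu-\overline\mu\le0.\tag{2}$$

Suppose $q>q_0$ and $\pi\ne1$, and write $S^*=S^{\theta_*}$. Let $\ell=\int_a^b dz/N(z)$, which has the sign of $1-\pi$. Let $\zeta$ be the inverse of $z\mapsto\int_a^zdw/N(w)$, so that $\zeta'=N(\zeta)$, $\zeta(0)=a$ and $\zeta(\ell)=b$.

We reflect $\log S^*$ in the interval with endpoints $0$ and $\ell$. The two-sided Skorokhod map (see [11]) gives continuous adapted processes $L^a,L^b$, starting at zero, such that

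$$Y=\log S^*+L^a-L^b$$

stays in that interval. Here $L^a$ moves only on $\{Y=0\}$, $L^b$ moves only on $\{Y=\ell\}$, and both $(1-a)L^a$ and $(1-b)L^b$ are nondecreasing. Define

$$z_t=\zeta(Y_t),\qquad \psi_t=\exp\big((1-a)L^a_t-(1-b)L^b_t\big).$$

For $\pi=1$, put $z\equiv\psi\equiv1$. A *band strategy* holds $\eta\psi_t$ shares, for a constant $\eta>0$, and sells them all at $T$. Between $0$ and $T$ it buys only when $z=a$ and sells only when $z=b$.

Finally, let
$$v(z)=\sigma+\sigma_*(z-1),\qquad v_t=v(z_t),\qquad D=\mathcal E\Big(q\int v\,dW\Big).$$
As $v$ is bounded, $D_t$ is the density of a probability $\hat P$ on each $\mathcal F_t$. Under $\hat P$, the process $\hat W=W-q\int v\,dt$ is a Brownian motion. Throughout, $O(1)$ denotes a term bounded by a deterministic constant that does not depend on time.

**Lemma 2.5.** *Let $q\in(q_0,1)$, and construct the band with $\varepsilon\le\lambda$.*

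*(i) We have* $\ \log(\psi_tS_t^\theta)=\rho_q^\varepsilon(\theta)\,t+\int_0^tv\,dW-\frac q2\int_0^tv^2ds+O(1)$.

*(ii) If $\varepsilon<\lambda$ and $H\in\mathcal A_T(x)$, then $A_t:=\int_{[0,t]}\psi^{-1}dH^\downarrow$ satisfies $\hat EA_t\le x/(\lambda-\varepsilon)$ for all $t$.*

*(iii) There is $s_q\ge0$, continuous in $q$, such that $\hat E\sup_{t\le T}\big|\int_0^tv^2ds-s_qt\big|=O(\sqrt T)$ as $T\to\infty$.*

The proof is in Subsection 6.2. Part (ii) uses solvency in the pilot model only. It constrains every other model, because $\varphi_T=0$ and $\psi_0S^\theta_0=1$ give

$$X_T(\theta,H)\le x+\int_{[0,T]}S^\theta dH^\downarrow\le(x+A_T)\sup_{t\le T}\psi_tS^\theta_t.\tag{3}$$

The next lemma is the matching lower bound.

**Lemma 2.6.** *Let Assumption 2.2 hold. Let $\varepsilon=\lambda$, and suppose that $q\in(q_0,0]$ with $p\le 0$, or that $q=p>0$. There are $\eta,c>0$, independent of $T$, such that the band strategy satisfies*

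$$X_t(\vartheta,H)\ge c\,(1+\psi_tS^\vartheta_t)\qquad\text{for all }t\le T,\ \vartheta\in\Theta .$$

*Proof.* For $\pi=1$ take $\eta=x/2$. Let $\pi\ne1$, fix $\vartheta=(\tilde\mu,\tilde\sigma)$, and write $S=S^\vartheta$ and $k=\tilde\sigma/\sigma_*$. Then

$$\log S_t=k\log S_t^*+\alpha t,\qquad \alpha=\tilde\sigma\Big(\frac{\nu(\vartheta)}{\tilde\sigma}-\frac{\nu(\theta_*)}{\sigma_*}\Big).$$

If $\pi<1$, then $k\ge1$ and $\alpha\le0$. If $\pi>1$, then $k\le1$ and $\alpha\ge0$. In both cases $a_k=a+k-1$ and $b_k=b+k-1$ are positive. We claim that

$$\frac{(1-a)b_k}{(1-b)a_k}\,e^{-k\ell}\le1-\lambda.\tag{4}$$

By (1), $\ell=\Lambda+\int_a^bdz/G$. The logarithm of the fraction in (4) equals $\int_a^bk\,dz/((1-z)(z+k-1))$. Consequently

$$k\ell-\Lambda-\log\frac{(1-a)b_k}{(1-b)a_k}=(k-1)\Big(\Lambda+\int_a^b\frac{k\,dz}{G(z)(z+k-1)}\Big).$$

This proves (4) when $\pi<1$ or $k=1$. When $\pi>1$ and $k<1$, we need

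$$\Lambda\le I:=\int_a^b\frac{k\,dz}{z(z-1)(z+k-1)}.$$

If $\gamma\delta^2\le k$, then $\Phi(z)\le kz$ on $[a,b]$, so
$$\Lambda=\int_a^b\frac{\Phi}{|G|(|G|+\Phi)}\,dz\le I.$$
If $\gamma\delta^2>k$, Jensen's inequality gives

$$I\ge\int_a^b\frac{k\,dz}{z^2(z-1)}\ge\frac{2k^{3/2}}{\sqrt\gamma\,\pi^2(\pi-1)}.$$

For $q\le0$ we have $\gamma\ge1$ and $\pi-1\le(\Pi-1)/\gamma$. For $q=p>0$ we have $\gamma<1$ and $\pi\le\Pi$. In either case the last denominator is at most $\Pi^2(\Pi-1)$, and Assumption 2.2 yields $I\ge\Lambda$. So (4) holds.

Let $C^0$ be the cash account, in the model $\vartheta$, of holding $\psi$ shares from zero initial capital. Then $C^0_0=-1$ and

$$dC^0=-\psi S(1-a)\,dL^a+(1-\lambda)\psi S(1-b)\,dL^b.$$

We compare it with the finite variation process

$$K_t=\frac{1-a}{a_k}\psi_tS_te^{-kY_t}=\frac{1-a}{a_k}\exp\big(\alpha t-a_kL_t^a+b_kL^b_t\big).$$

The $dL^a$ terms cancel, leaving

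$$d(C^0-K)=-\alpha K\,dt+\Big(1-\lambda-\frac{(1-a)b_k}{(1-b)a_k}e^{-k\ell}\Big)\psi S(1-b)\,dL^b .$$

Since $\alpha K\le0$, inequality (4) shows that $C^0-K$ is nondecreasing. Its initial value is $-k/a_k\ge-x_0$, where $x_0=\max(1,1/a)$.

If $\pi<1$, then $K>0$. If $\pi>1$, then $Y\ge\ell$ and (4) give $K\ge-(1-\lambda)\psi S(b-1)/b_k$. Moreover, in that case
$$1-\frac{b-1}{b_k}=\frac k{b_k}\ge\frac{\underline\sigma}{\overline\sigma b}.$$
Hence in both cases

$$C^0+(1-\lambda)\psi S\ge-x_0+c_1\psi S,$$

with $c_1>0$ independent of $\vartheta$. Take $\eta=x/(2x_0)$. $\square$

## 3 Logarithmic utility

In this section $p=q=0$. The pilot $\theta_*$ minimizes $|\mu/\sigma-\sigma|$ over $\Theta$, and $\pi=\mu_*/\sigma_*^2$. Neither it nor $\psi$ depends on $\theta$. These are the three cases of the table in the introduction. Put

$$h(\theta)=\frac{\sigma^2}2\Big(\Big(\frac\mu{\sigma^2}-1\Big)^2-\delta\Big(\frac\mu{\sigma^2},1,\lambda\Big)^2\Big),\qquad h_*=h(\theta_*).$$

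**Theorem 3.1.** *For every $\lambda\in(0,1)$ and $\theta\in\Theta$,*

$$\limsup_{T\to\infty}\frac1T\sup_{H\in\mathcal A_T(x)}E\log X_T(\theta,H)\le(\nu(\theta)+h_*)^+.\tag{5}$$

*Under Assumption 2.2, the band strategy of the pilot model is admissible and attains (5) in all models simultaneously, and*

$$\lim_{T\to\infty}\frac{u_T}T=\Big(\underline\mu-\frac{\overline\sigma^2}2+h_*\Big)^+.$$

*Proof.* By Lemma 2.5(i),

$$\log\psi_t=h^\varepsilon t+\int_0^t\sigma_*(z_s-1)\,dW_s+O(1).\tag{6}$$

First take $\varepsilon<\lambda$. Here $\hat P=P$. Combining (3) and Lemma 2.5(ii) with the inequalities of Jensen and Doob, we obtain

$$E\log X_T(\theta,H)\le\log\Big(x+\frac x{\lambda-\varepsilon}\Big)+(\nu(\theta)+h^\varepsilon)^+T+O(\sqrt T),$$

uniformly in $H$. Divide by $T$, let $T\to\infty$, and then let $\varepsilon\uparrow\lambda$. This gives (5).

Now take $\varepsilon=\lambda$. By Lemma 2.6 and (6), the band strategy is admissible and

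$$E\log X_T(\theta,H)\ge(\nu(\theta)+h_*)^+T-O(1),$$

uniformly in $\theta$. Since $\nu$ is smallest at $\underline\theta$, the formula for the limit follows. $\square$

Applied to a one-point parameter set, the theorem recovers the classical rate $g(\theta)=\nu(\theta)+h(\theta)$. This rate is continuous in $\theta$. It is also positive, since it equals $\frac{\sigma^2}2(\pi^2-\delta^2)$ with $\pi=\mu/\sigma^2>\delta$.

**Corollary 3.2.** *Under Assumption 2.2, $h_*=\min_\Theta h$. Moreover, $\lim u_T/T=\min_\Theta g$ if $\Theta$ is a point or $\underline\mu\ge\overline\sigma^2$. In all other cases $\lim u_T/T<\min_\Theta g$.*

*Proof.* The robust band strategy is admissible in the single model $\theta$, so $g(\theta)\ge\nu(\theta)+h_*$. This proves the first claim. If $\Theta$ is a point or $\underline\mu\ge\overline\sigma^2$, then $\theta_*=\underline\theta$ minimizes both $\nu$ and $h$, and equality follows.

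In the other cases, $g(\theta)>(\nu(\underline\theta)+h_*)^+$ for every $\theta\ne\underline\theta$. It remains to show that $h(\underline\theta)>h_*$. This is clear if $h_*=0$, because $\delta<1-\pi$ for $\pi\in(0,1)$.

If $h_*>0$, then $\theta_*=\overline\theta$ and $\underline\mu/\overline\sigma^2<\overline\mu/\underline\sigma^2<1$. It suffices to show that $\chi=(1-\pi)^2-\delta^2$ is strictly decreasing in $\pi\in(0,1)$. We have

$$\Phi(z)=2(1-\pi)(1-z)-(1-z)^2-\chi.$$

If $\pi_1<\pi_2$ and $\chi_1\le\chi_2$, then $\Phi_1>\Phi_2$ on $(0,1)$. The first band then contains the second and has a strictly larger integrand in (1). This is impossible, as both integrals equal $\Lambda$. $\square$

**Example 3.3.** Let $\sigma=0.3$ be known and $\mu\in[0.04,0.09]$. Each model on its own allows exponential growth. The best model has Merton proportion one, so $h_*=0$, while $\nu(\underline\theta)=-0.005$. The robust rate is therefore zero for every $\lambda$. All growth in the worst model has been lost by adding models with pathwise higher returns.

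## 4 Power utility functions

Let $p<1$, $p\neq0$. Define

$$R(\theta)=\rho_p(\theta)^+\quad\text{if }p>0,\qquad\qquad R(\theta)=\max_{p\vee q_0\le q\le0}\ \frac qp\,\rho_q(\theta)\quad\text{if }p<0 .$$

**Theorem 4.1.** *For every $\lambda\in(0,1)$ and $\theta\in\Theta$,*

$$\limsup_{T\to\infty}\frac1T\sup_{H\in\mathcal A_T(x)}\mathcal U_p\big(X_T(\theta,H)\big)\le R(\theta).\tag{7}$$

*Under Assumption 2.2,*
$$\lim_{T\to\infty}\frac{u_T}T=\inf_{\theta\in\Theta}R(\theta).$$
*If in addition $p<0$ or $\Pi\le1$, the limit equals $R(\underline\theta)$ and is attained by a single band strategy.*

*Proof.* Define $R^\varepsilon$ like $R$, with $\rho^\varepsilon$ in place of $\rho$. By joint continuity, $R^\varepsilon(\theta)\to R(\theta)$ as $\varepsilon\uparrow\lambda$. It therefore suffices to prove (7) with $R^\varepsilon$, for a fixed $\varepsilon<\lambda$. Write $X=X_T(\theta,H)$ and $\rho_q^\varepsilon=\rho_q^\varepsilon(\theta)$.

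*Upper bound for $p>0$.* Take $q=p$. By Lemma 2.5(i), $(\psi_tS_t^\theta)^p\le c\,e^{p\rho^\varepsilon_pt}D_t$. Split the integral in (3) over unit intervals and use the subadditivity of $w\mapsto w^p$. This gives

$$EX^p\le x^p+c\,e^{pR^\varepsilon(\theta)(T+1)}\sum_{n=1}^{\lceil T\rceil}\hat E\Big[A_n^p\sup_{n-1\le t\le n}\frac{D_t}{D_n}\Big].$$

Since $v$ is bounded, every $\hat P$-moment of the supremum is bounded uniformly in $n$. By Hölder's inequality and Lemma 2.5(ii), the summands are bounded uniformly in $n$ and $H$. The bound follows.

*Upper bound for $p<0$.* Take any $q\in[p,0]$ with $q>q_0$, and let $\Xi$ be the right-hand side of (3). Jensen's inequality applied to $E\Xi^p=\hat E[\Xi^p/D_T]$ gives

$$\mathcal U_p(X)\le\mathcal U_p(\Xi)\le\hat E\log\Xi+\frac1{|p|}\hat E\log D_T.$$

Here $\hat E\log D_T=\frac{q^2}2\hat E\int_0^Tv^2dt$. Lemma 2.5(i) can be rewritten as

$$\log(\psi_tS^\theta_t)=\rho_q^\varepsilon t+\frac q2\int_0^tv^2ds+\int_0^tv\,d\hat W+O(1).$$

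Put $\beta_q=\rho^\varepsilon_q+qs_q/2$, which is continuous in $q$. By Lemma 2.5(ii), (iii) and Doob's inequality, the left-hand side of (7) is at most

$$\beta_q^++\frac{q^2s_q}{2|p|}.\tag{8}$$

We choose $q$ according to three cases.

- If $\beta_0\le0$, take $q=0$. Then (8) is zero.
- If $\beta_q=0$ for some permitted $q$, take that $q$. Then (8) equals $\frac qp\rho_q^\varepsilon$.
- Otherwise $\beta_q>0$ for all permitted $q$. As $\beta_q\le\rho^\varepsilon_q$, inequality (2) forces $q_0<p$. Take $q=p$. Then (8) equals $\rho^\varepsilon_p$.

In each case (8) is at most $R^\varepsilon(\theta)$. This proves (7), and hence $\limsup u_T/T\le\inf_\Theta R$.

*Lower bound.* Now let $\varepsilon=\lambda$ and fix $\theta$. If $p>0$, take $q=p$. If $p<0$, take a maximizer $q$ in the definition of $R(\theta)$. By (2), $q>q_0$. Let $H^\theta$ be the band strategy given by Lemma 2.6.

For $\vartheta=(\tilde\mu,\tilde\sigma)\in\Theta$, put $\Delta=\tilde\sigma-\sigma$ and

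$$r_\theta(\vartheta)=\nu(\vartheta)-\nu(\theta)+\frac q2\Delta^2+\min_{z\in[a,b]}q\Delta v(z).$$

This function is continuous and vanishes at $\vartheta=\theta$. If $q\ne0$, Lemma 2.5(i) and the identity $W_T=\hat W_T+q\int_0^Tv\,dt$ give

$$\begin{aligned}\mathcal U_q(\psi_TS^\vartheta_T)&=\big(\rho_q(\theta)+\nu(\vartheta)-\nu(\theta)\big)T+\frac1q\log\hat Ee^{q\Delta W_T}+O(1)\\&\ge\big(\rho_q(\theta)+r_\theta(\vartheta)\big)T-O(1).\end{aligned}$$

Combine this with Lemma 2.6, using $1+w\ge\max(1,w)$ if $p>0$, and $1+w\ge w^{q/p}$ if $p<0$. We obtain

$$\mathcal U_p\big(X_T(\vartheta,H^\theta)\big)\ge\big(R(\theta)-r_\theta(\vartheta)^-\big)T-O(1),\tag{9}$$

uniformly in $\vartheta$. If $q=0$, then $R(\theta)=0$, and (9) follows directly from $X_T\ge c$.

Given $\tau>0$, cover $\Theta$ by finitely many of the open sets $\{r_{\theta_i}>-\tau\}$, $i\le n$. Let $H$ be the average of the $H^{\theta_i}$. All positions are long, so the liquidation value of $H$ is the average of theirs. Thus $H$ is admissible, and $X_T(\vartheta,H)\ge X_T(\vartheta,H^{\theta_i})/n$ for every $i$. By (9),
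$$\liminf_{T\to\infty} u_T/T\ge\inf_\Theta R-\tau.$$
As $\tau$ is arbitrary, the limit is $\inf_\Theta R$.

*The last assertion.* By (7) and (9), it suffices to show that $r_{\underline\theta}\ge0$. For $\theta=\underline\theta$ we have $\Delta\le0$ and
$$\nu(\vartheta)-\nu(\underline\theta)\ge|\Delta|(\overline\sigma-|\Delta|/2)\ge0.$$
If $p<0$, then $q\le 0$ and $v\ge\overline\sigma-\underline\sigma\ge|\Delta|$. Hence $q\Delta v\ge|q|\Delta^2$, and $r_{\underline\theta}\ge0$. If $p>0$ and $\Pi\le1$, then $\pi\le1$ and $v\le\overline\sigma$. Hence
$$r_{\underline\theta}\ge(1-p)|\Delta|(\overline\sigma-|\Delta|/2)\ge0.\qquad\square$$

**Example 4.2.** Suppose the volatility $\sigma$ is known, so that Theorem 4.1 applies for every $\lambda$. The pilot drift $\mu_*$ is the point of $[\underline\mu,\overline\mu]$ closest to $\gamma\sigma^2$. Then $\pi=\mu_*/(\gamma\sigma^2)$ and

$$\rho_q(\underline\theta)=\frac{\gamma\sigma^2}2(\pi^2-\delta^2)-(\mu_*-\underline\mu).$$

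Assume further that $\overline\mu<\sigma^2$ and $p<0$. Write $m=\overline\mu^2/(2\sigma^2)$ and $d=\overline\mu-\underline\mu>0$. As $\lambda\downarrow0$, the robust rate tends to

$$\frac1{|p|}\max_{1\le\gamma\le1-p}(\gamma-1)\Big(\frac m\gamma-d\Big).$$

If $1\le\sqrt{m/d}\le1-p$, the maximum is attained at $\gamma=\sqrt{m/d}$, and the rate is $(\sqrt m-\sqrt d)^2/|p|$. In this limit, all sufficiently risk-averse investors follow the best model with the same effective risk aversion, which is set by the size of the uncertainty.

## 5 Ramifications

**Remark 5.1.** The loss in Corollary 3.2 cannot be removed by coupling the models differently. Suppose each $S^\theta$ is driven by its own $(\mathcal F_t)$-Brownian motion, with arbitrary dependence between them. Formula (6) and Lemma 2.5(ii) involve only the pilot model, and (3) is pathwise. So the proof of (5) is unchanged. For logarithmic utility under Assumption 2.2, the common noise used in [3] therefore gives the largest rate among all such couplings.

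Example 2.4 of [3] allows the coefficients to vary in time. There, solvency is far more restrictive, already at a finite horizon.

**Proposition 5.2.** *Let $\underline\sigma<\overline\sigma$. Suppose that, for some $\mu$, the family of models contains the solutions of $dS=S(\mu\,dt+\sigma_t\,dW)$, $S_0=1$, for all deterministic step functions $\sigma_t\in[\underline\sigma,\overline\sigma]$. Then the position of every admissible strategy is a.s. nonincreasing on $[0,T]$.*

*Proof.* Let $\sigma_0$ and $\sigma_1$ be the midpoint and half-length of $[\underline\sigma,\overline\sigma]$. Put $r_n(t)=(-1)^{\lfloor2^nt/T\rfloor}$ and $W^n=\int r_n\,dW$. The volatility $\sigma_0+\sigma_1r_n$ produces the price

$$M_t\exp\Big(\sigma_1\Big(W_t^n-\sigma_0\int_0^tr_n\,ds\Big)\Big),\qquad M_t=e^{\sigma_0W_t+(\mu-(\sigma_0^2+\sigma_1^2)/2)t}.$$

Each $W^n$ is a Brownian motion, the pair $(W,W^n)$ is Gaussian, and $\int_0^\cdot r_n\,ds\to0$ uniformly. So $(W,W^n)$ converges in law to a pair of independent Brownian motions. Conditioning on $W$ and approximating in $L^1$ by continuous functionals of $W$, we get

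$$\liminf_nP(F\cap\{W^n\in O\})\ge P(F)P(W\in O)\tag{10}$$

for every event $F$ and every open set $O\subset C_0[0,T]$, the space of continuous paths starting at zero.

Let $H$ be admissible, and let $\xi=(1-\lambda)dH^\downarrow-dH^\uparrow$. Fix $f\in C_0[0,T]$ and suppose that $x+\int Me^{\sigma_1f}d\xi<0$ with positive probability. Then there are $r>0$ and an event $F$ of positive probability on which this inequality holds for every path within distance $2r$ of $f$. Apply (10) to the open ball of radius $r$ about $f$. For large $n$, terminal wealth in the $n$th model is negative with positive probability, a contradiction.

By separability, almost surely $x+\int j\,d\xi\ge0$ for all positive continuous $j$ with $j(0)=1$. Take $j=1+nj_0$, where $j_0\ge0$ and $j_0(0)=0$, and let $n\to\infty$. It follows that $\xi\ge0$ on $(0,T]$. There $d\varphi\le-\xi\le0$. $\square$

One case remains open. When Assumption 2.2 fails, we have only the upper bounds (5) and (7), and we do not know whether they are attained.

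## 6 Appendix

### 6.1 The width of the band

**Lemma 6.1.** *Let $\pi>0$, $\pi\ne1$, $\gamma>0$ and $\varepsilon\in(0,1)$. There is a unique $\delta$ such that $GN>0$ on $[a,b]$ and (1) holds. It satisfies $0<\delta<\min(\pi,|1-\pi|)$ and tends to $0$ as $\varepsilon\downarrow0$. Extended by zero at $\pi\in\{0,1\}$, it is continuous on $[0,\infty)\times(0,\infty)\times(0,1)$.*

*Proof.* The values of $\delta$ for which $GN>0$ on $[a,b]$ form an interval $[0,\delta_0)$, with $0<\delta_0\le\min(\pi,|1-\pi|)$. Indeed, for $\pi>1$ the condition reads $\delta<\pi-1$. For $\pi<1$ it is an open condition, and decreasing $\delta$ shrinks $[a,b]$ and increases $N$.

On $[0,\delta_0)$, the integral $J(\delta)$ in (1) is continuous and strictly increasing, and $J(0)=0$. At $\delta=\delta_0$, the polynomial $GN$ vanishes at some $z_0\in[a,b]$.

- If $z_0$ is interior, then $\Phi(z_0)>0$.
- If $z_0$ is an endpoint, then $\Phi$ has a simple zero there, and $G(z_0)=N(z_0)=0$.

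In both cases $\Phi/(GN)\ge c/|z-z_0|$ near $z_0$ in $[a,b]$. Monotone convergence gives $J(\delta)\uparrow\infty$ as $\delta\uparrow\delta_0$. This proves existence, uniqueness and the limit as $\varepsilon\downarrow0$.

Continuity at $\pi\notin\{0,1\}$ follows from strict monotonicity and the joint continuity of $J$ on its relatively open domain. At $\pi\in\{0,1\}$ it follows from the bound on $\delta$. $\square$

### 6.2 Proof of Lemma 2.5

Write $\nu_*=\nu(\theta_*)$. We use the identity

$$\frac{\sigma_*^2}2N(z)+\nu_*(z-1)=h^\varepsilon+\frac q2\big(\sigma^2-v(z)^2\big).\tag{11}$$

Both sides are quadratic in $z$. At $z=1$, both have value $h^\varepsilon$, first derivative $-q\sigma\sigma_*$ and second derivative $-q\sigma_*^2$.

(i) This is immediate for $\pi=1$. Otherwise let $F(y)=\int_0^y(\zeta(w)-1)\,dw$. In Itô's formula for $\log\psi+F(Y)$ the boundary terms cancel, leaving

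$$d\big(\log\psi+F(Y)\big)=(z-1)\,d\log S^*+\frac{\sigma_*^2}2N(z)\,dt.$$

Add $d\log S^\theta$ and apply (11). Since $F(Y)$ is bounded, (i) follows.

(ii) Let $\pi\ne1$. Differentiating (11) gives $\nu_*+\sigma_*^2N'/2=-q\sigma_*v$. As $N=G$ at $a$ and $b$, Itô's formula yields

$$dz=\sigma_*N(z)\,d\hat W+G(a)\,dL^a-G(b)\,dL^b.\tag{12}$$

Define the positive processes

$$Z^1=\frac z\psi,\qquad Z^0=a\,\frac{1-z}{1-a}\,e^{aL^a-bL^b}.$$

By (12), their boundary terms cancel, so both are continuous $\hat P$-local martingales. By (1),

$$\frac{Z^1}{Z^0S^*}=\frac{z(1-a)}{(1-z)a}e^{-Y}=\exp\Big(-\int_a^{z}\frac\Phi{GN}\,dw\Big)\in[1-\varepsilon,1].$$

For $\pi=1$, take $Z^1=1$ and $Z^0=1/S^*$. The latter is a $\hat P$-martingale because $\kappa(\theta_*)=-q\sigma$. In all cases $Z_0^0=a$ and $Z^1\ge a/\psi$.

Let $C$ be the cash account of $H$ in the pilot model. Solvency gives $Z^0C+Z^1\varphi\ge0$. Integrating by parts,

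$$0\le ax+M_t-\int_{[0,t]}(Z^0S^*-Z^1)\,dH^\uparrow-\int_{[0,t]}\big(Z^1-(1-\lambda)Z^0S^*\big)\,dH^\downarrow,$$

where $M=\int C_-\,dZ^0+\int\varphi_-\,dZ^1$. The first integrand is nonnegative. The second is at least $(\lambda-\varepsilon)Z^1\ge(\lambda-\varepsilon)a/\psi$. Hence
$$0\le(\lambda-\varepsilon)aA_t\le ax+M_t.$$
The local martingale $M$ is bounded below, so $\hat EM_t\le0$. This proves (ii).

(iii) For $\pi=1$, take $s_q=\sigma^2$. Otherwise put

$$s_q=\frac{\int_a^bv^2N^{-2}dz}{\int_a^bN^{-2}dz},$$

and choose $f$ with
$$f'(z)=\int_a^z\frac{2(v(w)^2-s_q)}{\sigma_*^2N(w)^2}\,dw.$$
Then $f'(a)=f'(b)=0$, and (12) gives

$$\int_0^t(v^2-s_q)\,ds=f(z_t)-f(a)-\int_0^t\sigma_*(Nf')(z)\,d\hat W .$$

The estimate follows from Doob's inequality.

The formula for $s_q$ is continuous in $q$ where $\pi\ne1$. At the remaining points, continuity follows from the bound $|v-\sigma|\le2\overline\sigma|\pi-1|$ on $[a,b]$. $\square$
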